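# Robust randomised optimisation of Gaussian fields: exact solutions and sharp average-case rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of maximising the minimum of an unknown function over a ball of radius $\varepsilon$, given $n$ noisy evaluations at random points. In the worst case this robust problem has the same rate as ordinary optimisation. We show that on average the two problems are different. For a class of Gaussian fields of roughness $\alpha<1$ on a compact geodesic space with a $d$-regular sampling measure, and for almost every radius, a $k$-nearest neighbour method almost surely returns an *exact* robust maximiser for all large $n$. Its expected regret is at most $n^{-\min\{2\alpha,1\}/(2\alpha+d)}$ up to logarithmic factors. For $\alpha\le 1/2$ this is the square of the minimax rate. For Matérn fields of any smoothness $\nu$ on the cube, with uniform sampling and Gaussian noise, we determine the Bayes regret averaged over an interval of small radii, up to logarithmic factors. In this sense robust optimisation is polynomially easier than ordinary optimisation for $\nu<1$, equally hard for $1\le\nu<2$, and polynomially harder for $\nu>2$.

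## 1. Introduction

Random search evaluates an expensive objective, such as validation accuracy as a function of hyper-parameters, at $n$ independently drawn points. The evaluations are noisy, but they can all be run at once. The selected point is rarely deployed under the conditions in which it was tested, so Bogunovic et al. [6] proposed maximising the worst value within distance $\varepsilon$. Reeve and Kabán [13] showed that a $k$-nearest neighbour method solves this robust problem at the same worst-case rate as the ordinary one. For $\alpha$-Hölder functions in dimension $d$ their rate is $n^{-\alpha/(2\alpha+d)}$, up to logarithms.

This suggests that robustness neither helps nor hurts. However, the lower bound in [13] uses a function with a flat top whose width is tuned to $2\varepsilon$. We ask what robustness costs for a typical objective, meaning one drawn from a Gaussian prior or obtained by adding a small Gaussian perturbation to a fixed function.

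The answer depends on smoothness. Informally, on a rough landscape the worst point of the best ball is a narrow dip in its interior. The ball can then be moved without changing its value, and the learner only has to decide which dips to avoid. Noisy data can settle this decision exactly.

The table gives the optimal expected regret, up to logarithms, for a Matérn field of smoothness $\nu$ on $[0,1]^d$ with uniform sampling and Gaussian noise. Here $h=n^{-1/(2\nu+d)}$, and the robust regret is averaged over any fixed interval of radii in $(0,1/5)$.

| Smoothness | Ordinary optimisation | Robust optimisation |
|---|---|---|
| $0<\nu\le 1/2$ | $h^{\nu}$ | $h^{2\nu}$ |
| $1/2<\nu<1$ | $h^{\nu}$ | $h$ |
| $1\le\nu<2$ | $h^{\nu}$ | $h^{\nu}$ |
| $\nu\ge 2$ | at most $h^{2\nu-2}$ | $h^{\nu}$ |

**Contributions:**

- We prove that rough Gaussian fields typically have a robust maximiser which is optimal by a positive margin, and we bound the probability of a small margin, integrated over the radius (Theorem 4.1). This holds on every compact geodesic $d$-regular space and needs neither stationarity nor a Markov property.
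- We deduce that the method of [13], with a parameter-free rule for breaking ties, attains the rates in the first two rows. For almost every radius its regret is eventually zero (Theorem 5.1).
- We prove the remaining entries of the table, including the lower bounds (Theorems 6.1 and 6.2).

**Related work:** The guarantees for robust optimisation in [6,7,11] are worst-case bounds over balls of a reproducing kernel Hilbert space. Like those of [13], they do not improve on the rates for ordinary optimisation. For ordinary optimisation with random sampling, Wang, Balakrishnan and Singh [16] showed that level set conditions do not improve the rate $n^{-\alpha/(2\alpha+d)}$. Average-case results for ordinary optimisation of Brownian motion include [9,14,17]. We know of no earlier sharp average-case rates for the robust problem.

Several ideas are borrowed. Margins give fast rates in classification [2], and near-ties determine the Bayesian simple regret with finitely many arms [10]. Smoothed analysis [15] shows that random perturbations create a margin in discrete linear optimisation [4,8]. In our continuous problem the gap between the best and second best solutions is zero, and a different notion of margin is needed. Near-optimal points of Gaussian processes are studied in [9,12]; Lemma 4.3 is a statement of this kind which holds for all balls at once. Our tie-breaking rule has the form of Averbakh's solution of minmax regret bottleneck problems [3], and we claim no novelty for that form.

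**Outline:** Section 2 gives the model and Section 3 the method. Section 4 proves the margin theorem, and Section 5 applies it to $k$-nearest neighbours. Section 6 determines the rates for Matérn fields.

## 2. A statistical model with a random objective

Let $(\mathcal X,\rho)$ be a compact metric space of diameter $D>0$, with closed balls $B_r(x)$ and a Borel probability measure $\mu$. For continuous $f:\mathcal X\to\mathbb R$ and $\varepsilon\ge0$ put
$$f^\varepsilon(x)=\min_{B_\varepsilon(x)}f,\qquad M(\varepsilon)=\max_{\mathcal X}f^\varepsilon,\qquad \operatorname{Reg}_\varepsilon(x)=M(\varepsilon)-f^\varepsilon(x).$$
Ordinary optimisation is the case $\varepsilon=0$. We write $\operatorname{osc}(w)=\max\{|f(x)-f(y)|:\rho(x,y)\le w\}$.

The objective $f$ is a Gaussian field with continuous paths, not necessarily centred. Its Cameron–Martin space, which is the reproducing kernel Hilbert space of its covariance, is denoted by $H$. The data are $\mathcal D=\{(X_i,Y_i)\}_{i\le n}$, where $X_i\sim\mu$ and $Y_i=f(X_i)+\xi_i$. The $\xi_i$ are centred and $\sigma^2$-sub-Gaussian, and $f,X_1,\xi_1,X_2,\xi_2,\dots$ are independent.

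**Assumption 2.1 (Geometric assumption).** The space is geodesic and $\mu$ is $d$-regular: $cr^d\le\mu(B_r(x))\le Cr^d$ for all $x$ and $0<r\le D$.

**Assumption 2.2 (Roughness assumption).** For some $\alpha\in(0,1)$:

(a) $\mathbb E(f(x)-f(y))^2\le C\rho(x,y)^{2\alpha}$ for all $x,y$.

(b) For all $z$ and $0<r\le D$ there is $\varphi_{z,r}\in H$ with $\mathbf 1_{B_r(z)}\le\varphi_{z,r}\le\mathbf 1_{B_{2r}(z)}$ and $\|\varphi_{z,r}\|_H\le Cr^{-\alpha}$.

We call $\varphi_{z,r}$ a *bump at scale $r$*. Condition (b) says that the field has randomness of size $r^\alpha$ at every location and every scale $r$.

The Matérn field of smoothness $\nu>0$ is the centred stationary field on $\mathbb R^d$ with spectral density $c_1(c_2+|\omega|^2)^{-\nu-d/2}$, where $c_1,c_2>0$.

**Proposition 2.1.**

(a) *On $[0,1]^d$ the Matérn field has bumps at each scale $r\le D$ of norm at most $Cr^{-\nu}$. If $\nu<1$ it satisfies Assumption 2.2 with $\alpha=\nu$.*

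(b) *Under Assumption 2.1, for each $\alpha\in(0,1)$ some field $W$ satisfies Assumption 2.2. So does $f_0+\delta W$, for every $\alpha$-Hölder function $f_0$ and every $\delta>0$.*

The proof is in Appendix A.

We use the following conventions. Constants $c,C>0$ may change between occurrences and depend only on the model. In Section 4, $t$ is sufficiently small and $\ell=\log(1/t)$. A quantity is *negligible* if it is $O(t^A)$ for every $A$, uniformly in the other variables. From Section 5 onwards, $n$ is sufficiently large, $\ell=\log n$, and negligible means $O(n^{-A})$ for every $A$.

A set is *$r$-separated* if its points are pairwise more than $r$ apart. An *$r$-net* is a maximal such set. By Assumption 2.1, a $u$-separated subset of a ball of radius $r\ge u$ has at most $C(r/u)^d$ points. Moving along a geodesic towards $x'$ shows that
$$\text{every point of }B_r(x)\text{ is within }\rho(x,x')+|r-r'|\text{ of }B_{r'}(x').\tag{2.1}$$
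In particular $f^\varepsilon(x)$ is jointly continuous in $(f,\varepsilon,x)$. Finally, by Assumption 2.2(a), Dudley's bound and the Borell–TIS inequality [1],
$$\mathbb P(\|f\|_\infty>\ell)\quad\text{and}\quad\mathbb P(\operatorname{osc}(w)>\ell w^\alpha)\quad\text{are negligible},\tag{2.2}$$
provided that $w$ is at least a fixed power of $t$, or of $1/n$ as appropriate.

## 3. A rule for breaking ties

Let $S\subset\mathcal X$ be finite and let $\hat f:S\to\mathbb R$ estimate $f$. For $x,z\in S$ define
$$\hat f^\varepsilon(x)=\min_{S\cap B_\varepsilon(x)}\hat f,\qquad A(z)=\max\{\hat f^\varepsilon(y):y\in S,\ \rho(y,z)>\varepsilon\},$$
with $\max\emptyset=-\infty$. Thus $A(z)$ is the best estimated value of a ball which avoids $z$. We select
$$\hat x\in\operatorname*{argmax}_{x\in S}\Gamma(x),\qquad\Gamma(x)=\min_{z\in S\cap B_\varepsilon(x)}\{\hat f(z)-A(z)\}.\tag{3.1}$$
Given $\hat f$ and the pairwise distances, this takes $O(|S|^2)$ operations.

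**Definition 3.1.** Let $s,t>0$. A point $x$ is *$(s,t)$-stable* at radius $\varepsilon$ if
$$f(z)\ge f^\varepsilon(y)+t\quad\text{whenever }\rho(x,z)<\varepsilon+s\text{ and }\rho(y,z)>\varepsilon.$$

Stability is preserved when $s$ or $t$ decreases. It is a closed condition on $(x,f,\varepsilon)$, so the existence of a stable point is a Borel event.

**Theorem 3.1.** *Let $\mathcal X$ be geodesic. Suppose that every point is within $r$ of $S$, that $|\hat f-f|\le\eta$ on $S$, and that $\operatorname{osc}(2r)\le\eta$.*

(a) *The point $\hat x$ maximises $\hat f^\varepsilon$, and $\operatorname{Reg}_\varepsilon(\hat x)\le4\eta$.*

(b) *If there is an $(s,t)$-stable point with $s>3r$ and $t\ge6\eta$, then $\operatorname{Reg}_\varepsilon(\hat x)=0$.*

*Proof.* For $x\in S$, every $z\in B_\varepsilon(x)$ is within $2r$ of $S\cap B_\varepsilon(x)$. Indeed, if $\rho(x,z)\le r$ use $x$ itself. Otherwise move a distance $r$ from $z$ towards $x$ and take a nearest point of $S$. Hence
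$$f^\varepsilon-\eta\le\hat f^\varepsilon\le f^\varepsilon+2\eta\quad\text{on }S.\tag{3.2}$$

(a) A maximiser of $\hat f^\varepsilon$ has $\Gamma\ge0$, so $\Gamma(\hat x)\ge0$. Take $y\in S$ and $z\in S\cap B_\varepsilon(\hat x)$. Then $\hat f(z)\ge\hat f^\varepsilon(y)$, either because $z\in B_\varepsilon(y)$ or because $\hat f(z)\ge A(z)\ge\hat f^\varepsilon(y)$. So $\hat x$ maximises $\hat f^\varepsilon$. By (2.1) some point of $S$ has regret at most $\eta$, and (3.2) gives the bound.

(b) Let $x^*$ be stable. Taking $y$ to be a maximiser of $f^\varepsilon$ in Definition 3.1 shows that
$$f(z)\ge M(\varepsilon)\quad\text{whenever }\rho(x^*,z)<\varepsilon+s.\tag{3.3}$$
Choose $x^\circ\in S$ within $r$ of $x^*$. Then $f^\varepsilon(x^\circ)=M(\varepsilon)$, and stability and (3.2) give $\Gamma(\hat x)\ge\Gamma(x^\circ)\ge t-3\eta$.

Given $z\in B_\varepsilon(\hat x)$, choose $z'\in S\cap B_\varepsilon(\hat x)$ within $2r$ of $z$. If $\rho(x^\circ,z')\le\varepsilon$, then (3.3) applies to $z$. Otherwise
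$$f(z)\ge\hat f(z')-2\eta\ge\hat f^\varepsilon(x^\circ)+t-5\eta\ge M(\varepsilon)+t-6\eta.$$
In both cases $f(z)\ge M(\varepsilon)$. ∎

## 4. Rough fields have stable robust maximisers

Let $p_\varepsilon(t)$ be the probability that there is no $(t^{1/\alpha},t)$-stable point at radius $\varepsilon$.

**Theorem 4.1.** *Suppose that Assumptions 2.1 and 2.2 hold, and let $\kappa=\min\{1,1/\alpha-1\}$. For all sufficiently small $t$,*
$$\int_0^Dp_\varepsilon(t)\,d\varepsilon\le t^{\kappa}\log^C(1/t).$$

Throughout this section $s=t^{1/\alpha}$. The proof considers the largest ball on which $f$ exceeds a given level. Raising $f$ deep inside this ball does not change which ball is largest. This makes it unlikely that $f$ comes close to the level there. We show that, outside a small set of radii, instability requires two such coincidences.

The first two lemmas apply to any continuous Gaussian field on a space satisfying Assumption 2.1. They rest on the Cameron–Martin formula [5]: for $\psi\in H$ there is a function $W_\psi$ of $f$, linear in $\psi$ and with law $N(0,\|\psi\|_H^2)$, such that
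$$\mathbb E\,G(f+\psi)=\mathbb E\big[G(f)\exp(W_\psi-\|\psi\|_H^2/2)\big]\tag{4.1}$$
for all Borel $G\ge0$.

**Lemma 4.1.** *If $\|\psi\|_H\le\lambda\le1$, then for every Borel set $E$ of paths,*
$$\mathbb P(f\in E)\le5\,\mathbb P(f+\psi\in E)+e^{-1/(2\lambda^2)}.$$

*Proof.* The density in (4.1) is at least $e^{-3/2}>1/5$ unless $W_\psi<-1$. ∎

**Lemma 4.2.** *Suppose that $H$ contains a bump at scale $r$ around every point, of norm at most $\Lambda$. Let $N$ be the size of an $r$-net. Fix a non-empty closed set $B$, a level $v$, an integer $j\ge1$ and $0<\tau\le b$, with $\lambda:=2jb\Lambda\le1$. The probability that $f\ge v$ on $B$, and that $f\le v+\tau$ on some $6r$-separated set of $j$ points of $B$, is at most*
$$5(C_1\tau/b)^j+N^je^{-1/(2\lambda^2)}.$$
*Here $C_1\ge1$ depends only on the constants in Assumption 2.1.*

*Proof.* Write $m_p(g)=\min_{B\cap B_r(p)}g$, with $\min\emptyset=\infty$. For a $4r$-separated set $P$ of $j$ net points let
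$$E_P=\{g:\ g\ge v\text{ on }B,\ m_p(g)\le v+\tau\text{ for all }p\in P\}.$$
The event in the lemma implies that $f\in E_P$ for some $P$. Apply Lemma 4.1 to $E_P$ with $\psi_\theta=\sum_{p\in P}\theta_p\varphi_{p,r}$, and average over $\theta\in(\tau,\tau+b]^P$.

Fix a path $f$ and suppose that $f+\psi_\theta\in E_P$. The balls $B_{2r}(p)$ are disjoint, so $m_p(f)+\theta_p\in[v,v+\tau]$ for each $p\in P$. This restricts $\theta$ to a fraction at most $(\tau/b)^j$ of its range.

Moreover, the set $\{z\in B:f(z)<v\}$ meets every $B_r(p)$ and is contained in $\bigcup_{p\in P}B_{2r}(p)$. So if $P$ and $P'$ are both possible for the same path $f$, every point of $P'$ is within $3r$ of $P$. There are at most $Cj$ such net points, and hence at most $2^{Cj}$ possible sets. Summing over $P$ proves the lemma. ∎

Put $C_2=3+4d/\alpha$. Call a path $g$ *$u$-sparse* if, for every closed ball $B$, each $u$-separated subset of
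$$\{z\in B:g(z)\le\min_Bg+4u^\alpha\}$$
has at most $\ell^{C_2}$ points.

**Lemma 4.3.** *For $u\in[s,D]$, the probability that $f$ is not $u$-sparse is negligible.*

*Proof.* Let $r=u\ell^{4/\alpha}$, $j=\lceil\ell^2\rceil$ and $w=ut$. If $r>D$, every path is $u$-sparse by the packing bound. Otherwise we may assume by (2.2) that $\|f\|_\infty\le\ell$ and $\operatorname{osc}(2w)\le u^\alpha$.

Suppose that a ball $B$ violates sparsity. We may take its radius to be at most $D$. By the packing bound, $B$ contains $j$ points which are $7r$-separated and satisfy $f\le\min_Bf+4u^\alpha$. Round the centre of $B$ to a $w$-net and its radius to a multiple of $w$, obtaining a ball $B'$. Round $\min_{B'}f$ down to a multiple $v$ of $u^\alpha$. By (2.1), the event of Lemma 4.2 holds for $B'$ and $v$, with $\tau=7u^\alpha$.

Take $b=2C_1\tau$, so that $\lambda\le C\ell^{-2}$. Lemma 4.2 then gives the bound $5\cdot2^{-j}+\exp(C\ell^3-c\ell^4)$, which is negligible. There are only $t^{-O(1)}$ pairs $(B',v)$. ∎

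**Lemma 4.4.** *Fix $a\in\mathbb R$ and $u\in[s,D]$. Let $E$ be a Borel set of paths. For $g\in E$ let $B(g)$ be a closed ball, chosen measurably, on which $g>a$. Assume the following invariance: if $g\in E$, and $g'\ge g$ agrees with $g$ outside the $u/2$-neighbourhood of $B(g)$, then $g'\in E$ and $B(g')=B(g)$. Then, up to a negligible term,*
$$\mathbb P\Big(f\in E,\ \min_{B(f)}f\le a+3t\Big)\le\ell^C\,t\,u^{-\alpha}\,\mathbb P(f\in E).$$

*Proof.* Let $r=u/8$ and $b=u^\alpha/\ell$. For $p$ in an $r$-net, let $E_p$ be the set of $g\in E$ such that $g\le a+3t$ somewhere in $B(g)\cap B_r(p)$. By Lemma 4.1, up to a negligible term,
$$\mathbb P(f\in E_p)\le\frac5b\,\mathbb E\,\operatorname{Leb}\{\theta\in[0,b]:f-\theta\varphi_{p,r}\in E_p\}.$$

Suppose that $g=f-\theta\varphi_{p,r}\in E_p$. The bump vanishes outside the $3r$-neighbourhood of $B(g)$, so $f\in E$ and $B(f)=B(g)$. Therefore
$$\min_{B(f)\cap B_r(p)}f-\theta\in(a,a+3t].$$
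Given $f$, this confines $\theta$ to an interval of length $3t$. Since $t\le u^\alpha$, it also shows that $B(f)\cap B_r(p)$ contains a point where
$$f\le a+3t+b\le\min_{B(f)}f+4u^\alpha.$$
If $f$ is $u$-sparse, at most $C\ell^{C_2}$ net points have this property. Sum over $p$ and apply Lemma 4.3. ∎

For a non-empty closed set $K$ let $\operatorname{rad}(K)=\max_x\rho(x,K)$, and let $\operatorname{cen}(K)$ be a Borel selection of a maximiser. Put $\operatorname{rad}(\emptyset)=2D$ and fix $\operatorname{cen}(\emptyset)$ arbitrarily. For a level $a$ write
$$L_a=\{f\le a\},\qquad R(a)=\operatorname{rad}(L_a),\qquad x_a=\operatorname{cen}(L_a).$$
For $\varepsilon\le D$ we have $M(\varepsilon)>a$ if and only if $R(a)>\varepsilon$.

When $R(a)\ge u$, the ball $B^{a,u}=B_{R(a)-u}(x_a)$ is at distance at least $u$ from $L_a$. Raising $f$ in its $u/2$-neighbourhood therefore leaves $L_a$ unchanged. Lemma 4.4 with $E=\{R(a)\ge u\}$ gives
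$$\mathbb P\Big(R(a)\ge u,\ \min_{B^{a,u}}f\le a+3t\Big)\le\ell^C\,t\,u^{-\alpha}\qquad(s\le u\le D).\tag{4.2}$$

*Proof of Theorem 4.1.* For $a\in t\mathbb Z$, let $J_a$ be the set of radii $\varepsilon\in(0,D]$ such that
$$a+t<M(\varepsilon)\le a+2t$$
and $x_a$ is not $(s,t)$-stable. If $\|f\|_\infty\le\ell$, only $O(\ell/t)$ levels are relevant. So it suffices to show that
$$\mathbb E\operatorname{Leb}(J_a)\le\ell^C\max\{t^2,s\}.\tag{4.3}$$

*Step 1: the first coincidence.* Every $\varepsilon\in J_a$ satisfies $\varepsilon<R(a)$. Those with $R(a)-\varepsilon\le2s$ contribute at most $2s$ to the measure of $J_a$. Take any other $\varepsilon\in J_a$. Let $U=\{s,2s,4s,\dots\}\cap(0,D]$, and choose $w\in U$ with
$$2w<R(a)-\varepsilon\le4w.$$
Instability provides $y,z$ with
$$\rho(x_a,z)<\varepsilon+s,\qquad\rho(y,z)>\varepsilon,\qquad f(z)<f^\varepsilon(y)+t.$$
Thus $z\in B^{a,w}$ and $f(z)\le a+3t$.

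*Step 2: the second coincidence.* Some ball of radius $\varepsilon$ avoids $L_a\cup\{z\}$. If $f(z)>a+t$, then $B_\varepsilon(y)$ does so, because $f^\varepsilon(y)>a$. Otherwise an optimal ball does so, because $f>a+t$ on it. Hence
$$\varepsilon<\operatorname{rad}(L_a\cup\{z\})\le R(a).$$
Let $u$ be the smallest element of $U$ with $\operatorname{rad}(L_a\cup\{z\})-\varepsilon\le4u$. Then $u\le w$.

Choose $q$ in a fixed $u/4$-net with $\rho(q,z)\le u/4$, and put $R_q=\operatorname{rad}(L_a\cup\{q\})$. Replacing $z$ by $q$ changes the radius by at most $u/4$, so $|R_q-\varepsilon|\le5u$. If $u>s$, the minimality of $u$ also gives $R_q-u>\varepsilon$. In that case the ball
$$B^q=B_{R_q-u}\big(\operatorname{cen}(L_a\cup\{q\})\big)$$
contains a ball of radius $\varepsilon$, and so $\min_{B^q}f\le M(\varepsilon)\le a+2t$.

*Step 3: events which do not involve $\varepsilon$.* For given $w,u,q$, let $E_q$ be the event that $R(a)\ge w$ and $f\le a+3t$ somewhere in $B^{a,w}\cap B_{u/4}(q)$. Put $F_q=E_q$ if $u=s$, and otherwise
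$$F_q=E_q\cap\Big\{R_q\ge u,\ \min_{B^q}f\le a+3t\Big\}.$$
Steps 1 and 2 show that
$$\operatorname{Leb}(J_a)\le2s+\sum_{u,w\in U,\ u\le w}\ \sum_q10u\,\mathbf 1_{F_q}.\tag{4.4}$$

*Step 4: their probabilities.* The ball $B^q$ is at distance at least $u$ from $L_a\cup\{q\}$. Raising $f$ in its $u/2$-neighbourhood changes neither $L_a$ nor the values on $B_{u/4}(q)$. It therefore preserves both $B^q$ and the event $E_q\cap\{R_q\ge u\}$. By Lemma 4.4, up to a negligible term,
$$\mathbb P(F_q)\le\ell^C\,t\,u^{-\alpha}\,\mathbb P(E_q).$$
This also holds for $u=s$, since $ts^{-\alpha}=1$.

On $B^{a,w}$ we have $f>a$. So if $f$ is $u$-sparse, at most $C\ell^{C_2}$ of the events $E_q$ occur. Each of them implies the event in (4.2) at scale $w$. By Lemma 4.3,
$$\sum_q\mathbb P(E_q)\le\ell^C\,t\,w^{-\alpha}.$$
Taking expectations in (4.4) and absorbing the negligible terms, we obtain
$$\mathbb E\operatorname{Leb}(J_a)\le2s+\ell^Ct^2\sum_{u\le w}u^{1-\alpha}w^{-\alpha}\le2s+\ell^Ct^2\max\{1,s^{1-2\alpha}\}.$$
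Since $t^2s^{1-2\alpha}=s$, this proves (4.3). ∎

## 5. Exact robust optimisation with k-NN

Let $S=\{X_1,\dots,X_n\}$. Let $\hat f(X_i)$ be the average response at the $k$ nearest sample points, with equal distances ordered by index. Write $\hat x_n^\varepsilon$ for the first point satisfying (3.1). By Theorem 3.1(a), this is the estimator of [13] with a particular rule for breaking ties.

**Theorem 5.1.** *Suppose that Assumptions 2.1 and 2.2 hold, and take $k=\lceil n^{2\alpha/(2\alpha+d)}\rceil$. For all sufficiently large $n$,*
$$\int_0^D\mathbb P\big(\operatorname{Reg}_\varepsilon(\hat x_n^\varepsilon)>0\big)\,d\varepsilon\le n^{-\frac{\min\{\alpha,1-\alpha\}}{2\alpha+d}}\log^Cn,$$
$$\int_0^D\mathbb E\operatorname{Reg}_\varepsilon(\hat x_n^\varepsilon)\,d\varepsilon\le n^{-\frac{\min\{2\alpha,1\}}{2\alpha+d}}\log^Cn.$$
*For Lebesgue-almost every $\varepsilon\in(0,D]$, both bounds hold without the integral for $n\ge n_0(\varepsilon)$, and almost surely $\operatorname{Reg}_\varepsilon(\hat x_n^\varepsilon)=0$ for all sufficiently large $n$.*

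By Proposition 2.1(b), this applies to every $\alpha$-Hölder function after an arbitrarily small random perturbation.

*Proof.* Put $h=n^{-1/(2\alpha+d)}$, so that $k=\lceil nh^d\rceil$ and $k^{-1/2}\le h^\alpha$. Let $r=Ch$ for a large enough $C$. Outside an event $\Omega_n$ of negligible probability, the following three statements hold.

- Every ball of radius $r$ contains at least $k$ sample points, by a Chernoff bound over an $h$-net.
- All $n$ local averages of the noise have absolute value at most $\ell/\sqrt k$.
- $\operatorname{osc}(2r)\le\ell(2r)^\alpha$, by (2.2).

Theorem 3.1 then applies for every $\varepsilon$, with $\eta=C\ell h^\alpha$. Take $t=6\eta$ and note that $t^{1/\alpha}>3r$ for large $n$. Outside $\Omega_n$ the regret is at most $4\eta$, and it vanishes if a $(t^{1/\alpha},t)$-stable point exists. On $\Omega_n$ it is at most $2\|f\|_\infty$, which contributes a negligible amount by the Cauchy–Schwarz inequality. Up to negligible terms,
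$$\mathbb P\big(\operatorname{Reg}_\varepsilon(\hat x_n^\varepsilon)>0\big)\le p_\varepsilon(6\eta),\qquad\mathbb E\operatorname{Reg}_\varepsilon(\hat x_n^\varepsilon)\le4\eta\,p_\varepsilon(6\eta).$$
Theorem 4.1 now gives the two integrated bounds.

Theorem 4.1 also shows that $\sum_j2^{j\kappa}j^{-C-2}p_\varepsilon(2^{-j})$ is integrable in $\varepsilon$, and hence finite almost everywhere. Since $p_\varepsilon$ is non-decreasing, for such $\varepsilon$ we have
$$p_\varepsilon(t)\le C_\varepsilon\,t^\kappa\log^{C+2}(1/t)$$
for all small $t$. This gives the bounds at a fixed radius. It also shows that almost surely a $(t^{1/\alpha},t)$-stable point exists for all sufficiently small $t$. By the Borel–Cantelli lemma only finitely many $\Omega_n$ occur, so the regret is eventually zero. ∎

## 6. Sharp rates for Matérn fields

In this section $\mathcal X=[0,1]^d$ with the Euclidean metric and $\mu$ is uniform. The noise is $N(0,\sigma^2)$ with $\sigma>0$, and $f$ is a Matérn field of smoothness $\nu>0$. Put
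$$h=n^{-1/(2\nu+d)},\qquad\gamma=\min\{2\nu,\max\{1,\nu\}\}.$$
A *method* is a measurable function $\hat x^\varepsilon$ of $(\varepsilon,\mathcal D)$. It may use the law of $f$.

**Theorem 6.1.** *For every interval $I\subset(0,1/5)$ of positive length and all sufficiently large $n$,*
$$h^\gamma\log^{-C}n\le\inf_{\hat x}\int_I\mathbb E\operatorname{Reg}_\varepsilon(\hat x^\varepsilon)\,d\varepsilon\le h^\gamma\log^Cn.$$
*In addition, every method has expected regret at least $ch^{2\nu}\log^{-2}n$ at each individual radius $\varepsilon\le1/5$.*

For comparison we have the following result, which is proved in Appendix C.

**Theorem 6.2.** *Let $\varepsilon=0$ and let $n$ be sufficiently large. If $\nu<2$, the smallest expected regret lies between $h^\nu\log^{-C}n$ and $h^\nu\log^Cn$. If $\nu\ge2$, it is at most $h^{2\nu-2}\log^Cn$.*

We use two standard facts. First, $H$ contains all smooth functions, so every non-empty open subset of $C(\mathcal X)$ has positive probability [5]. Second, let $\beta=\min\{\nu,1\}$. For $|x-y|\le w\le1/2$, the spectral density gives $\mathbb E(f(x)-f(y))^2\le Cw^{2\beta}\log(1/w)$. So for $w$ at least a fixed power of $1/n$,
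$$\operatorname{osc}(w)\le\ell^2w^\beta\quad\text{outside a negligible event}.\tag{6.1}$$

**Lemma 6.1.** *Outside a negligible event determined by the design, the conditional law of $f$ given $\mathcal D$ is Gaussian, with bumps of norm at most $Cr^{-\nu}$ at every scale $r\le h$.*

*Proof.* The posterior is Gaussian, with squared Cameron–Martin norm
$$\|\psi\|_H^2+\sigma^{-2}\sum_i\psi(X_i)^2.$$
By a Chernoff bound over an $h$-net, outside a negligible event every ball of radius $2h$ contains at most $Cnh^d=Ch^{-2\nu}$ sample points. Now use Proposition 2.1(a). ∎

**Lemma 6.2.** *There is an estimator $\tilde f$ with $\|\tilde f-f\|_\infty\le\ell^3h^\nu$ outside a negligible event. If $\nu>2$, there is likewise an estimator of $\nabla f$ with uniform error at most $\ell^3h^{\nu-1}$.*

The proof is routine and is given in Appendix B. The next two lemmas describe two sources of regret. The first is a near-tie between distant balls.

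**Lemma 6.3.** *For $\varepsilon\le1/5$, every method has expected regret at least $ch^{2\nu}/\ell^2$.*

*Proof.* Put $b=h^\nu/\ell$. Let $T$ be the set of paths which have two points $y,y'$ with $|y-y'|\ge4/5$, each of regret at most $b/2$. We first show that $\mathbb P(f\in T)\ge cb$.

Let $f_0(z)=100|z_1-1/2|$. Choose a smooth $\psi:\mathcal X\to[0,1]$ equal to $1$ for $z_1\le3/10$ and to $0$ for $z_1\ge7/10$. For a large constant $K$, the event
$$G=\{\|f-f_0\|_\infty\le1,\ |W_\psi|\le K\}$$
has positive probability. Let $M_1$ and $M_2$ be the maxima of $f^\varepsilon$ over the slabs $\{x_1\le1/10\}$ and $\{x_1\ge9/10\}$.

On $G$ we have $|M_1-M_2|\le2$. Outside the slabs, $f_0^\varepsilon$ is at least $10$ below its maximum. So on $G$, for $|\theta|\le3$, the function $(f+\theta\psi)^\varepsilon$ attains its maximum in a slab, and its two slab maxima are $M_1+\theta$ and $M_2$. Hence $f+\theta\psi\in T$ for an interval of length $b$ in $[-3,3]$. By (4.1),
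$$\mathbb P(f\in T)=\frac16\int_{-3}^3\mathbb E\Big[\mathbf 1_T(f+\theta\psi)\,e^{-\theta W_\psi-\theta^2\|\psi\|_H^2/2}\Big]d\theta\ge cb.$$

Now condition on $\mathcal D$, which fixes $B=B_\varepsilon(\hat x^\varepsilon)$. For $p$ in an $h$-net, let $T_p$ consist of those $g\in T$ whose minimum over $B$ is attained in $B_h(p)$. By Lemmas 4.1 and 6.1, up to negligible terms,
$$\mathbb P(f\in T_p\mid\mathcal D)\le5\,\mathbb P(f+b\varphi_{p,h}\in T_p\mid\mathcal D).$$

Suppose that $g=f+b\varphi_{p,h}\in T_p$. Then $\min_Bf=\min_Bg-b$, and every minimiser of $f$ over $B$ lies in $B_{2h}(p)$. So at most $C$ values of $p$ are possible for a given $f$. The bump vanishes on at least one of $B_\varepsilon(y)$ and $B_\varepsilon(y')$, so $\max f^\varepsilon\ge\max g^\varepsilon-b/2$. The regret of $\hat x^\varepsilon$ for $f$ is therefore at least $b/2$.

Summing over $p$ and averaging over $\mathcal D$ gives $\mathbb P(\operatorname{Reg}_\varepsilon(\hat x^\varepsilon)\ge b/2)\ge cb$. ∎

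The second source of regret is an optimal ball with too little room to be positioned from the data.

**Lemma 6.4.** *If $\nu>1/2$, every method satisfies $\int_I\mathbb E\operatorname{Reg}_\varepsilon(\hat x^\varepsilon)\,d\varepsilon\ge h^\gamma\ell^{-C}$.*

*Proof.* Put $w=h^\gamma$, so that $w^\beta=h^\nu$. Choose $\varepsilon_0$ and $\delta>0$ with $[\varepsilon_0-3\delta,\varepsilon_0+3\delta]\subset I$. Let $o$ be the centre of the cube, and put
$$G=\Big\{\max_z\big|f(z)+|z-o|\big|<\delta\Big\},\qquad V=[-\varepsilon_0-\delta,-\varepsilon_0+\delta].$$
Then $\mathbb P(G)>0$. On $G$, for $v\in V$, we have $|R(v)-\varepsilon_0|\le2\delta$ and $\{f>v\}\subset B_{1/5}(o)$. Here $R(v)$ is as in Section 4.

*Step 1: the data nearly determine $R(v)$.* Let $t=\ell^3h^\nu$, and let $\tilde R(v)$ be the value of $\operatorname{rad}$ at the closure of $\{\tilde f\le v\}$. When $\|\tilde f-f\|_\infty\le t$, both $R(v)$ and $\tilde R(v)$ lie in $[R(v+t),R(v-t)]$. We claim that for a constant $K_1$,
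$$\int_V\mathbb P\big(|R(v)-\tilde R(v)|>w\ell^{K_1}\big)\,dv\to0.\tag{6.2}$$

If $\nu\ge1$, then $t=\ell^3w$. Monotonicity of $R$ gives $\int_V(R(v-t)-R(v+t))\,dv\le4Dt$, and Markov's inequality proves the claim.

If $\nu<1$, then $w=h$. Put $u'=h\ell^{K_1}$. The inequality $R(v-t)-R(v+t)>u'$ implies that $B^{v-t,u'}$ meets $\{f\le v+t\}$. By (4.2) this has probability at most $\ell^{C-\nu K_1}$, which proves the claim for large $K_1$.

*Step 2: a ball with little room has two near-contacts.* Let $u=w\ell^{-K}$ and $\tau=\ell^2(5u)^\beta$, where $K$ is chosen below. Let $Z(v,\varepsilon)$ be the event that $f>v$ on $B_\varepsilon(\hat x^\varepsilon)$, and that $f\le v+\tau$ at two points of this ball more than $6h$ apart.

Suppose that $G$ holds, that $\operatorname{osc}(5u)\le\tau$, and that $R(v)-u<\varepsilon<R(v)$. Then $\varepsilon\in I$ and $M(\varepsilon)>v$. Write $x=\hat x^\varepsilon$. We claim that $f^\varepsilon(x)>v$ implies $Z(v,\varepsilon)$.

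Since $R(v)<\varepsilon+u$, there is $z\in L_v$ with $\varepsilon<|z-x|\le\varepsilon+u$. Let $e=(z-x)/|z-x|$. The point $x-4ue$ lies in the cube, so there is also $z'\in L_v$ within $\varepsilon+u$ of it. We have $\varepsilon<|z'-x|\le\varepsilon+5u$ and
$$|z'-x|^2+8u\langle z'-x,e\rangle+16u^2\le(\varepsilon+u)^2.$$
It follows that $\langle z'-x,e\rangle\le\varepsilon/4$, and so $|z-z'|\ge3\varepsilon/4$. Projecting $z$ and $z'$ radially onto $B_\varepsilon(x)$ moves each by at most $5u$, which proves the claim.

*Step 3: two near-contacts are unlikely.* Apply Lemma 4.2 to the posterior, with $r=h$, $j=2$ and $b=h^\nu/\ell$. For large $K$ we have $\tau\le b$, and up to negligible terms
$$\mathbb P(Z(v,\varepsilon)\mid\mathcal D)\le C(\tau/b)^2\le C\ell^{6-2\beta K}.$$
Let $Q(v)$ be the measure of the set of $\varepsilon\in I$ such that $|\varepsilon-\tilde R(v)|\le2w\ell^{K_1}$ and $Z(v,\varepsilon)$ occurs. Since $\tilde R(v)$ is determined by the data,
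$$\mathbb E\,Q(v)\le Cu\,\ell^{K_1+6-(2\beta-1)K}.$$
As $2\beta>1$, we can choose $K$ so that this is $o(u)$.

Let $G_v$ be the event that $G$ holds, $\operatorname{osc}(5u)\le\tau$ and $|R(v)-\tilde R(v)|\le w\ell^{K_1}$. By Step 2,
$$\operatorname{Leb}\{\varepsilon\in I:f^\varepsilon(\hat x^\varepsilon)\le v<M(\varepsilon)\}\ge u\mathbf 1_{G_v}-Q(v).$$
The integral of the left side over $v\in V$ is at most $\int_I\operatorname{Reg}_\varepsilon(\hat x^\varepsilon)\,d\varepsilon$. By (6.1) and (6.2), the expected integral of the right side is $u(2\delta\,\mathbb P(G)-o(1))$. ∎

*Proof of Theorem 6.1.* For $\nu<1$ the upper bound is Theorem 5.1. For $\nu\ge1$, apply Theorem 3.1(a) to $\tilde f$ on a grid of mesh $n^{-A}$ with $A$ large, using (6.1) and Lemma 6.2. The negligible event is treated as in Section 5. The lower bound is Lemma 6.3 for $\nu\le1/2$ and Lemma 6.4 for $\nu>1/2$. The final assertion is Lemma 6.3. ∎

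## 7. Discussion

The equality of the worst-case rates for robust and ordinary optimisation does not carry over to Gaussian objectives. For Matérn priors, robustness lowers the radius-averaged regret when $\nu<1$ and raises it when $\nu>2$. In the rough case the improved rate is attained by breaking ties in a known method.

Our results have some limitations. The exact recovery theorem excludes a null set of radii, and we do not know whether any positive radius is exceptional for a stationary field. For $\nu>1/2$ the sharp lower bound is proved only after averaging over the radius. The choice of $k$ uses $\alpha$ and $d$, and we have not optimised the logarithmic factors. It would also be interesting to know how much a sequential design can gain from stability.

## Appendix A. Proof of Proposition 2.1

(a) The space $H$ consists of the restrictions to the cube of functions in the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$. Its norm is at most a constant times the Sobolev norm of any extension. Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ equal to $1$ on the unit ball and supported in the ball of radius $2$. For $r\le D$, the function $\varphi((\cdot-z)/r)$ has squared Sobolev norm at most $Cr^dr^{-2\nu-d}=Cr^{-2\nu}$. For $\nu<1$,
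$$\mathbb E(f(x)-f(y))^2\le C\int\min\{1,|x-y||\omega|\}^2|\omega|^{-2\nu-d}\,d\omega\le C|x-y|^{2\nu}.$$

(b) Let $r_j=2D(0.9)^j$ for $j\ge0$. For $p$ in an $r_j/10$-net, let $\psi_{j,p}:\mathcal X\to[0,1]$ be $5/r_j$-Lipschitz, equal to $1$ on $B_{r_j}(p)$ and equal to $0$ outside $B_{1.2r_j}(p)$. Put
$$W=\sum_{j,p}r_j^\alpha Z_{j,p}\psi_{j,p},$$
where the $Z_{j,p}$ are independent standard normal variables.

At each scale the supports have bounded overlap, so the series almost surely converges uniformly, and
$$\mathbb E(W(x)-W(y))^2\le C\sum_jr_j^{2\alpha}\min\{1,\rho(x,y)/r_j\}^2\le C\rho(x,y)^{2\alpha}.$$
Given $z$ and $r\le D$, choose $j$ with $0.81r_j<r\le0.9r_j$ and a net point $p$ within $r_j/10$ of $z$. Then $\psi_{j,p}$ is a bump at scale $r$ around $z$, of norm at most $r_j^{-\alpha}$. Multiplying $W$ by $\delta$ and adding $f_0$ changes only the constants. ∎

## Appendix B. Proof of Lemma 6.2

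Fix an integer $m>\nu$ and a bounded function $K$ on $[0,1]^d$ with $\int KP=P(0)$ for every polynomial $P$ of degree less than $m$. Rescale and reflect $K$ to obtain a weight $K_x$, supported on a cube in $\mathcal X$ of side $h$ with vertex $x$, such that $|K_x|\le Ch^{-d}$ and $\int K_xP=P(x)$. Put $\tilde f(x)=n^{-1}\sum_iK_x(X_i)Y_i$.

The bias $\int K_xf-f(x)$ is a centred Gaussian variable with variance at most
$$C\int\min\{1,h|\omega|\}^{2m}|\omega|^{-2\nu-d}\,d\omega\le Ch^{2\nu}.$$
Given $f$ with $\|f\|_\infty\le\ell$, we have $\mathbb E|K_x(X_i)Y_i|^j\le j!(C\ell)^jh^{-d(j-1)}$ for $j\ge2$. Since $nh^{2\nu+d}=1$, Bernstein's inequality shows that $|\tilde f(x)-\int K_xf|\le\ell^2h^\nu$ outside a negligible event. Take a union bound over a grid of mesh $n^{-A}$, redefine $\tilde f$ elsewhere by its value at a nearest grid point, and use (6.1).

For $\nu>2$, use weights of size at most $Ch^{-d-1}$ which reproduce $\partial_iP(x)$. The variance of the bias is then at most
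$$Ch^{-2}\int\min\{h|\omega|,(h|\omega|)^m\}^2|\omega|^{-2\nu-d}\,d\omega\le Ch^{2\nu-2}.$$
The stochastic error is multiplied by $h^{-1}$. The paths are $C^1$ and $\nabla f$ is Lipschitz in mean square, so the same extension from a grid applies. ∎

## Appendix C. Proof of Theorem 6.2

The upper bound $h^\nu\ell^C$ follows from Lemma 6.2 and Theorem 3.1(a). This covers all $\nu\le2$.

*Lower bound for $\nu<2$.* Put $u=h\ell^{-K}$ and $\mathcal X^\circ=\{x:1/10\le x_1\le9/10\}$. For $x\in\mathcal X^\circ$ let
$$\Delta_xg=g(x+ue_1)+g(x-ue_1)-2g(x),\qquad m_x=\mathbb E[\Delta_xf\mid\mathcal D].$$
Then $\operatorname{Reg}_0(x)\ge\Delta_xf/2$. Since $\Delta_x\varphi_{x,u/3}=-2$, Lemma 6.1 shows that the posterior variance of $\Delta_xf$ is at least $cu^{2\nu}$. We claim that, for large $K$, $|m_x|\le u^\nu$ outside a negligible event.

Write $f=f_1+f_2$, where the independent fields $f_1$ and $f_2$ carry the frequencies $|\omega|\le1/h$ and $|\omega|>1/h$. Given the design, $\mathbb E[\Delta_xf_1\mid\mathcal D]$ has variance at most
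$$\operatorname{Var}(\Delta_xf_1)\le Cu^4h^{2\nu-4}=Cu^{2\nu}\ell^{-K(4-2\nu)}.$$
The covariance matrix of the responses dominates $\sigma^2$ times the identity. So $\mathbb E[\Delta_xf_2\mid\mathcal D]$ has variance at most $\sigma^{-2}\sum_i\chi(X_i)^2$, where $\chi(z)=\operatorname{Cov}(\Delta_xf_2,f_2(z))$.

Choose $q$ with $2\nu<q<\min\{4,4\nu+d\}$. By Plancherel's theorem,
$$n\int\chi^2\le Cn\int_{|\omega|>1/h}(u|\omega|)^q|\omega|^{-4\nu-2d}\,d\omega\le Cu^{2\nu}\ell^{-K(q-2\nu)}.$$
The Cauchy–Schwarz inequality gives $\|\chi\|_\infty^2\le Cu^{2\nu}h^{2\nu}$. By Bernstein's inequality, outside a negligible event,
$$\sum_i\chi(X_i)^2\le2n\int\chi^2+\ell^2\|\chi\|_\infty^2.$$
For large $K$ and such designs, $m_x$ is therefore a centred Gaussian variable with standard deviation at most $u^\nu/\ell$. This proves the claim.

Take a union bound over a grid in $\mathcal X^\circ$ of mesh $n^{-A}$. By (6.1), we may assume that rounding to this grid changes $f$ by at most $u^\nu/4$. At each grid point $\mathbb P(\Delta_xf\ge u^\nu\mid\mathcal D)\ge c$. So for any method $\hat x$, up to a negligible term,
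$$\mathbb P\big(\operatorname{Reg}_0(\hat x)\ge u^\nu/4\big)\ge c\,\mathbb P(\hat x\in\mathcal X^\circ).$$
Finally, with some probability $p_0>0$ every point outside $\mathcal X^\circ$ has regret at least $1$. If $\mathbb P(\hat x\in\mathcal X^\circ)\le p_0/2$, the expected regret is at least $p_0/2$. Otherwise it is at least $cu^\nu$.

*Upper bound for $\nu>2$.* Put $\zeta=3\ell^3h^{\nu-1}$. Let $P$ be the first polynomial with rational coefficients whose gradient is uniformly within $2\zeta/3$ of the estimator in Lemma 6.2, or $P=0$ if there is none. Outside a negligible event, $\|\nabla P-\nabla f\|_\infty\le\zeta$. Let $\hat x$ maximise $P$ and let $x^*$ maximise $f$. Then $\operatorname{Reg}_0(\hat x)\le\zeta|\hat x-x^*|$.

Put $\Phi_i(\theta)=\max_x\{f(x)+\theta x_i\}$ and take $\theta=2\sqrt d\,\zeta$. For the coordinate $i$ in which $\hat x$ and $x^*$ differ most, evaluating at these two points gives
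$$\Phi_i(\theta)+\Phi_i(-\theta)-2\Phi_i(0)\ge2\zeta|\hat x-x^*|-\operatorname{Reg}_0(\hat x)\ge\operatorname{Reg}_0(\hat x).$$
By convexity the left side is non-negative for every $i$. The coordinate functions belong to $H$, so (4.1) shows that $\mathbb E\Phi_i$ is a smooth function of $\theta$. Its second difference is therefore $O(\zeta^2)$. Summing over $i$ gives $\mathbb E\operatorname{Reg}_0(\hat x)\le C\ell^6h^{2\nu-2}$. ∎
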